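# A Dimension Hierarchy for Property Elicitation

Claude

*Autonomous unpublished manuscript*

## Abstract

Many vector-valued properties can be elicited one real number at a time: first the mean and then the variance, or first a quantile and then the expected shortfall. We ask whether every elicitable property can be broken up in this way, allowing any finite number of adaptively chosen lower-dimensional properties and an arbitrary link. The answer is negative in every dimension $k\ge2$.

We give a second-order criterion under which a $k$-dimensional property cannot be computed from identifiable, or continuous and elicitable, properties of dimension less than $k$. For linear regression with a convex loss of polynomial growth, the criterion yields a dichotomy: polynomial losses reduce to scalar properties, and all others require dimension $k$. On $n$ outcomes, a generic elicitable property needs lower-dimensional reports of total dimension $n-1$, as many as the whole distribution, and the geometric median needs $n-O(k^2)$. For approximating the geometric median, such reports improve on Newton's method by at most a constant factor. Finally, we give a local normal form for the smooth properties that do reduce to scalars.

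**Keywords:** Property elicitation, conditional elicitability, elicitation complexity, quantile regression, geometric median.

## 1. Introduction

A property of a distribution is elicitable if it maximizes some expected score, so that it can be estimated by empirical risk minimization. Real-valued elicitable properties are well understood (Lambert et al., 2008; Steinwart et al., 2014). If every vector-valued elicitable property could be assembled from real-valued ones, the scalar theory would in principle describe everything that risk minimization can compute.

Frongillo and Kash (2015, Sec. 5.3) raised this possibility. All of their elicitable examples were links of vectors of elicitable scalars, and they asked whether any elicitable property resists such a decomposition. Fissler and Ziegel (2016) answered with the pair (Value at Risk, Expected Shortfall). That pair still decomposes once we may proceed in stages, because the shortfall is an ordinary expectation when the quantile is known. The same is true of finitely supported spectral risk measures, and of the Bayes risk of any scalar loss (Frongillo and Kash, 2021).

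This staged form of elicitation is known as *conditional elicitability* (Emmer et al., 2015). It underlies methods for backtesting (Fissler and Hoga, 2024) and multicalibration (Noarov and Roth, 2023; Lu et al., 2026). To our knowledge, it has not been determined whether staged scalar elicitation reaches every elicitable property. Known lower bounds on elicitation complexity count the coordinates of a single report. For instance, Jia (2026) shows that the $n$th central moment needs $n$ coordinates, although two scalar stages determine it.

We study a permissive notion of decomposition. A *protocol* asks for any bounded number of properties of an unknown distribution. Each may depend arbitrarily on the earlier answers, and none need be related to the target. The *width* of the target is the least $w$ such that properties of dimension at most $w$ suffice. Our results are as follows.

1. Width forms a strict hierarchy. A condition on the first two derivatives of the score forces a $k$-dimensional property to have width $k$ (Theorem 6). For regression it holds exactly when the loss is not a polynomial (Theorem 7).
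2. On $n$ outcomes, a protocol of width less than $k$ needs $n-1$ real reports for a generic elicitable property (Theorem 8). It needs more than $n-k(k+3)/2$ for the geometric median (Theorem 9).
3. Approximating the geometric median to accuracy $\varepsilon$ with width less than $k$ takes $\Theta(\log\log(1/\varepsilon))$ reports (Theorem 10).
4. If a smooth property decomposes smoothly into scalars, then locally the only auxiliary properties it needs are expectations (Theorem 12).

For example, the slope of the median regression line is a coordinate of a two-dimensional elicitable property, yet no scalar protocol determines it.

Our lower bounds are adversary arguments in the tradition of Nemirovski and Yudin (1983). Their oracles return local information about a fixed objective. Here a single query may solve a new risk minimization problem exactly.

## 2. Background

### 2.1. Properties and scores

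Let $\mathcal P$ be a convex set of distributions on $\Omega$. A *property* is a map $\Gamma:\mathcal P\to\mathbb R^k$. For a function $\mathsf S(r,\omega)$ integrable in $\omega$, we write $\mathsf S(r,p)=\mathbb E_p[\mathsf S(r,\omega)]$ and extend this linearly to signed measures. The score $\mathsf S$ *elicits* $\Gamma$ if $\Gamma(p)$ is the unique maximizer of $\mathsf S(\cdot,p)$ for every $p\in\mathcal P$. Elicitable properties have convex level sets (Osband, 1985).

An $\mathbb R^k$-valued function $V$ *identifies* $\Gamma$ if $\Gamma(p)=r\iff V(r,p)=0$ for all $p\in\mathcal P$ and $r\in\Gamma(\mathcal P)$. We call $\Gamma$ *continuous* if it is continuous on the convex hull of any finitely many distributions. This holds whenever $\Gamma$ is elicited by a score that is concave in $r\in\mathbb R^k$. Gradients and Hessians are always taken in $r$.

### 2.2. Protocols and width

Some restriction on intermediate properties is needed, since one real number can encode an entire distribution. We allow either of the two usual ones.

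**Definition 1** *A* query *of dimension $w\ge1$ on a convex set $C\subseteq\mathcal P$ is a property $\gamma:C\to\mathbb R^w$ which is either identifiable, or continuous with convex level sets.*

**Definition 2** *A* protocol *starts with $C=\mathcal P$ and an unknown $p\in\mathcal P$. At each step it chooses a query $\gamma$ on $C$, learns $\gamma(p)$, and replaces $C$ by the corresponding level set. Its choices, including when to stop, are arbitrary functions of the previous answers. The sets $C$ at which it stops are its* cells*. It* computes *$\Gamma$ if $\Gamma$ is constant on every cell.*

*The* width *of a protocol is the largest dimension of its queries. Its* cost *is the supremum over $p$ of the total dimension of the queries asked. We write $\mathrm{cost}_w(\Gamma)$ for the least cost of a protocol of width at most $w$ computing $\Gamma$, and $\mathrm{width}(\Gamma)$ for the least $w$ with $\mathrm{cost}_w(\Gamma)<\infty$.*

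Any link of a finite vector of scalar queries has width one. So do the pairs (mean, variance) and (Value at Risk, Expected Shortfall) on the usual domains. We do not require queries to be elicitable, which only strengthens the lower bounds. All of our upper bounds use elicitable queries.

### 2.3. Level sets of queries

Let $Y$ be a normed space of signed measures of total mass zero. The *slice* with center $p$, direction $Y'$ and radius $\delta>0$ is the set
$$\{p+q:\ q\in Y',\ \|q\|<\delta\},$$
where $Y'$ is any linear subspace of $Y$, not necessarily closed. The following lemma is all that our lower bounds use about queries. Proofs not given in the text are in Appendix A.

**Lemma 3** *Let $\gamma$ be a query of dimension $w$ whose domain contains the slice with center $p$, direction $Y'$ and radius $\delta$. Then $\gamma$ is constant on a slice with center $p$ and radius $2^{-w-2}\delta$ whose direction has codimension at most $w$ in $Y'$.*

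Convexity of the level sets is essential here. Krieg et al. (2024) show that $\lceil\log_2m\rceil+1$ adaptive continuous measurements recover a vector in $\mathbb R^m$ to any precision; see also Ullrich (2026). Lemma 3 rules out such savings for queries.

## 3. Properties of full width

### 3.1. A second-order criterion

Fix $k\ge2$. Let $\mathrm{Sym}_k$ denote the symmetric $k\times k$ matrices, and let $D=k(k+3)/2$. We record the effect of a perturbation $q$ on the first two derivatives of the score:
$$J_r(q)=\big(\nabla\mathsf S(r,q),\ \nabla^2\mathsf S(r,q)\big)\in\mathbb R^k\times\mathrm{Sym}_k\cong\mathbb R^D .$$

**Definition 4** *Let $\mathsf S$ elicit a continuous property $\Gamma:\mathcal P\to\mathbb R^k$, and let $Q_0\subseteq\mathcal P$ be a slice with direction $Y$. We call $\mathsf S$* regular *on $Q_0$ if there is an open set of reports $R\supseteq\Gamma(Q_0)$ such that, for each $p\in Q_0$, the function $\mathsf S(\cdot,p)$ is $C^2$ on $R$ and has negative definite Hessian at $\Gamma(p)$.*

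*A regular $\mathsf S$ is* $N$-rich *if $\Gamma(Q_0)$ has nonempty interior and, for every subspace $Y'\subseteq Y$ of codimension at most $N$, the set $\{r: J_r(Y')=\mathbb R^D\}$ is dense in $R$.*

For regular $\mathsf S$, the implicit function theorem shows that $\Gamma$ is $C^1$ on finite-dimensional slices in $Q_0$, with
$$d\Gamma_p(q)=H^{-1}\nabla\mathsf S(r,q),\qquad r=\Gamma(p),\quad H=-\nabla^2\mathsf S(r,p).\tag{1}$$

A query of dimension $k-1$ can reduce the rank of (1) to one at the current distribution, so it may seem that one more query would determine $\Gamma$. The next lemma shows that full rank returns at nearby distributions giving the same answer.

**Lemma 5** *Let $\mathsf S$ be regular on $Q_0$, and let $Q\subseteq Q_0$ be a slice with center $p$ and direction $Y'$. If $J_{\Gamma(p)}(Y')$ has codimension at most $k-1$ in $\mathbb R^D$, then $\Gamma(Q)$ has nonempty interior.*

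**Proof** Let $r$ and $H$ be as in (1). Put
$$G=\{\nabla\mathsf S(r,q):q\in Y'\},\qquad Z=\{A\in \mathrm{Sym}_k:(0,A)\in J_r(Y')\}.$$
If $G$ has codimension $c$ in $\mathbb R^k$, then $c\le k-1$, and $Z$ has codimension at most $k-1-c$ in $\mathrm{Sym}_k$. Choose $q_1,\dots,q_{k-c}\in Y'$ whose gradients $g_i=\nabla\mathsf S(r,q_i)$ form a basis of $G$, and put $x_i=H^{-1}g_i$.

We claim that $G+Zx_i=\mathbb R^k$ for some $i$. Otherwise, for each $i$ there is a nonzero $\xi_i\perp G$ with $\xi_i^\top Ax_i=0$ for all $A\in Z$. The symmetric matrices $M_i=\xi_ix_i^\top+x_i\xi_i^\top$ are then orthogonal to $Z$. They satisfy $M_ig=(x_i\cdot g)\,\xi_i$ for $g\in G$. The matrix $(x_i\cdot g_j)_{ij}$ is positive definite, so for each $l$ some $g\in G$ has $x_i\cdot g=\mathbb 1_{i=l}$ for all $i$. Hence the $k-c$ matrices $M_i$ are linearly independent, contradicting the bound on the codimension of $Z$.

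Fix such an $i$. Choose $q'_1,\dots,q'_c\in Y'$ with $J_r(q'_l)=(0,A_l)$, such that the vectors $A_lx_i$ complete the $g_j$ to a basis of $\mathbb R^k$. By (1), $r_t=\Gamma(p+tq_i)=r+tx_i+o(t)$. Therefore
$$\nabla\mathsf S(r_t,q_j)=g_j+o(1),\qquad t^{-1}\nabla\mathsf S(r_t,q'_l)=A_lx_i+o(1).$$
These $k$ vectors are independent for small $t\ne0$. By (1), $\Gamma$ is a local diffeomorphism at $p+tq_i$ along the span of the $q_j$ and $q'_l$. ■

**Theorem 6** *Suppose $\mathsf S$ elicits $\Gamma:\mathcal P\to\mathbb R^k$ and is $N$-rich on some slice. Then every protocol of width less than $k$ and cost at most $N+1$ has a cell $C$ such that $\Gamma(C)$ has nonempty interior.*

**Proof** We maintain a slice $Q\subseteq Q_0$, consistent with all answers so far, such that $\Gamma(Q)$ has nonempty interior. The codimension of its direction $Y'$ in $Y$ will be at most the total dimension queried. Initially $Q=Q_0$.

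When a new query is asked, $Y'$ has codimension at most $N$. By richness, some $p\in Q$ has $J_{\Gamma(p)}(Y')=\mathbb R^D$. Answer the query as $p$ does. Lemma 3, applied to a small slice about $p$ with direction $Y'$, gives a slice in $Q$ that is centered at $p$ and consistent with this answer. Its direction has codimension at most $w$ in $Y'$, where $w\le k-1$ is the dimension of the query. By Lemma 5, its image under $\Gamma$ has nonempty interior. ■

Such a protocol therefore fails to compute even one coordinate of $\Gamma$, or any function of $\Gamma$ that is not constant on an open set.

### 3.2. Regression

Let $\Omega=\mathcal X\times\mathbb R$, where $\mathcal X$ is $\mathbb R^k$, or $\{1\}\times\mathbb R^{k-1}$ for a model with an intercept. Let $\mathcal P$ consist of the distributions with strictly positive Schwartz densities. Let $\ell:\mathbb R\to\mathbb R$ be convex, of at most polynomial growth, with $\ell(u)\to\infty$ as $|u|\to\infty$. The regression coefficients
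$$\Gamma_\ell(p)=\operatorname*{argmin}_{r\in\mathbb R^k}\ \mathbb E_p[\ell(y-r\cdot x)]$$
are well defined, elicitable and identifiable.

**Theorem 7** *Let $k\ge2$. If $\ell$ is a polynomial, then $\mathrm{width}(\Gamma_\ell)=1$. Otherwise $\mathrm{width}(\Gamma_\ell)=k$, and each coordinate of $\Gamma_\ell$ also has width $k$.*

No differentiability of $\ell$ is assumed. The second case includes quantile regression, Huber regression, expectile regression at levels other than $1/2$, and $\ell(u)=|u|^s$ for every $s\ge1$ that is not an even integer. In particular, no class of queries of bounded dimension generates all elicitable properties.

## 4. The cost of lower-dimensional queries

### 4.1. Finite outcome spaces

Now let $|\Omega|=n$, and let $\mathcal P$ be the interior of the simplex. Every property has $\mathrm{cost}_1(\Gamma)\le n-1$, since we can ask for the probabilities one by one. Generically, no protocol of width less than $k$ does better.

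Take the closed unit ball of $\mathbb R^k$ as the report space. Call a score *admissible* if each $\mathsf S(\cdot,\omega)$ is $C^\infty$, has negative definite Hessian, and satisfies $r\cdot\nabla\mathsf S(r,\omega)<0$ when $|r|=1$. An example is $-|r-\phi(\omega)|^2$ with $|\phi|<1$. Let $\Pi$ be the finite-dimensional space of functions $\pi(r,\omega)$ that are polynomials in $r$ of degree at most $n(k+1)$. If $\mathsf S$ is admissible, then $\mathsf S+\pi$ is admissible for $\pi$ in an open set containing zero, and it elicits a smooth property $\Gamma^\pi$.

**Theorem 8** *Let $n>k\ge2$ and let $\mathsf S$ be admissible. For Lebesgue almost every $\pi\in\Pi$ with $\mathsf S+\pi$ admissible,*
$$\mathrm{cost}_{k-1}(\Gamma^\pi)=n-1 .$$

Since $\mathrm{cost}_k(\Gamma^\pi)\le k$, reducing the width by one makes $\Gamma^\pi$ as costly as the whole distribution. This happens for arbitrarily small perturbations of squared loss. The geometric median, elicited by $\mathsf S(r,y)=-|r-y|$, behaves in the same way up to an additive constant.

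**Theorem 9** *Let $k\ge2$ and $n>D$. For Lebesgue almost every choice of outcomes $y_1,\dots,y_n\in\mathbb R^k$, the geometric median satisfies*
$$n-D<\mathrm{cost}_{k-1}(\Gamma)\le n-1 .$$

In the plane, for instance, a single two-dimensional report does the work of at least $n-4$ scalar ones.

### 4.2. Approximation

Newton's method is a protocol of width one, because the entries of the gradient and Hessian at the current iterate are expectations. Block coordinate ascent is a protocol whose width is the block size. It is natural to ask whether better chosen queries would converge faster.

Let $\Omega$ be the unit ball of $\mathbb R^k$. Let $\mathcal P$ consist of the distributions whose density with respect to the uniform distribution lies in $[1/2,3/2]$, and let $\Gamma$ be the geometric median. A protocol is *$\varepsilon$-accurate* if $\Gamma(C)$ has diameter at most $\varepsilon$ for every cell $C$.

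**Theorem 10** *Fix $1\le w<k$. As $\varepsilon\to0$, the least cost of an $\varepsilon$-accurate protocol of width at most $w$ is $\Theta(\log\log(1/\varepsilon))$, with constants depending only on $k$.*

Doubly logarithmic lower bounds are known for second-order oracles (Arjevani et al., 2019). Theorem 10 allows arbitrary expectations, as well as the exact solution of any strictly convex risk minimization problem in $k-1$ variables.

## 5. Decomposable properties

We now ask what a scalar decomposition looks like when one exists. A protocol could use many nonlinear auxiliary properties unrelated to its target. We show that, locally and in the smooth setting, these can be eliminated.

Fix a probability measure $\mu$. Let $\mathcal P$ be the densities in $L^\infty(\mu)$ that are bounded away from zero, an open subset of the hyperplane of mass one. *Smooth* means $C^\infty$. Let $\Gamma$ be a smooth $\mathbb R^k$-valued property on an open subset of $\mathcal P$. Assume there is a smooth map $r\mapsto V(r)\in L^1(\mu)^k$ such that $V(\Gamma(p),p)=0$ and $\nabla V(\Gamma(p),p)$ is invertible.

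**Definition 11** *A* chain *on an open set $U\subseteq\mathcal P$ is a list of smooth functions $z_1,\dots,z_m:U\to\mathbb R$, together with smooth $L^1(\mu)$-valued maps $v_j(z_1,\dots,z_j)$, such that for all $p\in U$,*
$$v_j(z_{\le j}(p),p)=0,\qquad\partial_{z_j}v_j(z_{\le j}(p),p)<0 .$$
*Stage $j$ is* linear *if $v_j=\phi(z_{<j})-z_j$, so that $z_j$ is an expectation. It is* internal *if $z_j$ is a function of $z_{<j}$ and $\Gamma$.*

Locally, a chain is a protocol of width one whose $j$th query is elicited by the strictly concave score $\int v_j\,dz_j$.

**Theorem 12** *The following are equivalent.*

1. *On some nonempty open set, $\Gamma$ is a function of a chain.*
2. *On some nonempty open set, $\Gamma$ is a function of a chain whose stages are all linear, apart from at most $k$ internal ones.*

Thus a decomposable property can be revealed one of its own coordinates at a time, with expectations computed in between. The coordinate system may depend on the earlier answers. The statement is analogous to Abel's theorem on natural irrationalities, by which an equation solvable by radicals can be solved using only roots of unity and radicals expressible in its own roots. Expectations play the part of the roots of unity.

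**Example 1** *Consider Poisson regression with bounded covariate $x$ and bounded response $y$, with score $y(\alpha+\beta x)-e^{\alpha+\beta x}$. Two linear stages give $m=\mathbb E[xy]/\mathbb E[y]$. The first-order conditions imply $\mathbb E[(x-m)e^{\beta x}]=0$, so the slope is an internal stage elicited by $-e^{\beta(x-m)}$. One more linear stage gives $\alpha=\log\mathbb E[y]-\log\mathbb E[e^{\beta x}]$. The Poisson regression line therefore has width one, whereas the median regression line has width two.*

Theorem 6 gives a sufficient condition for full width, and Theorem 12 describes width one locally. We leave the intermediate cases open.

**Question 1** *Can the width of an analytic property be read off from the linear relations among the derivatives of its identification function?*

## Appendix A. Omitted proofs

### Proof of Lemma 3

If $V$ identifies $\gamma$, take the direction $\{q\in Y':V(\gamma(p),q)=0\}$. Suppose instead that $\gamma$ is continuous with convex level sets. Rescale the norm so that $\delta=2$, and define the symmetric convex set
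$$K=\{q\in Y':\ \|q\|\le1,\ \gamma(p+q)=\gamma(p-q)=\gamma(p)\}.$$

The Borsuk–Ulam theorem states that a continuous map from the $w$-sphere to $\mathbb R^w$ takes equal values at some pair of antipodes (Matoušek, 2003). So every $(w+1)$-dimensional subspace of $Y'$ contains a unit vector $q$ with $\gamma(p+q)=\gamma(p-q)$. By convexity of the level sets, this common value is $\gamma(p)$, and $q\in K$.

It follows that $Y_1=\operatorname{span}K$ has codimension $c\le w$ in $Y'$. Moreover, every $(w-c+1)$-dimensional subspace of $Y_1$ contains a unit vector of $K$, as we see by applying the previous paragraph to its sum with a complement of $Y_1$.

The gauge $\|\cdot\|_K$ is a norm on $Y_1$. It suffices to find a subspace of codimension at most $w-c$ in $Y_1$ on which $\|q\|_K\le2^{w+1}\|q\|$. We use a triangular construction familiar from the theory of $s$-numbers (Pietsch, 1974). If there is no such subspace, then by Hahn–Banach we can successively choose vectors $q_0,\dots,q_{w-c}\in Y_1$ and linear functionals $f_i$ with
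$$\|q_i\|<2^{-w-1},\qquad f_i(q_i)=\|q_i\|_K=1,\qquad|f_i|\le\|\cdot\|_K,\qquad f_j(q_i)=0\ \text{ for } j<i .$$
The $q_i$ are independent, so some $q=\sum_ia_iq_i$ lies in $K$ and has $\|q\|=1$. From $|f_i(q)|\le1$ we obtain $|a_i|\le1+\sum_{j<i}|a_j|$, and hence $|a_i|\le2^i$. Then $\|q\|<1$, a contradiction. ■

### Proof of Theorem 7

Let $\mathsf S(r,(x,y))=-\ell(y-r\cdot x)$. The substitution $u=y-r\cdot x$ shows that $\mathsf S(\cdot,p)$ is smooth, with
$$\nabla^2\mathsf S(r,p)=-\iint xx^\top p(x,u+r\cdot x)\,dx\,\ell''(du).$$
Since $\ell''$ is a nonzero positive measure, this matrix is negative definite. Fatou's lemma gives $\mathsf S(r,p)\to-\infty$ as $|r|\to\infty$. So $\Gamma_\ell$ is well defined and is identified by $\nabla\mathsf S$, and its width is at most $k$. If $\ell$ is a polynomial, then $\mathsf S(\cdot,p)$ is determined by finitely many moments, and the width is one.

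Assume now that $\ell$ is not a polynomial. Fix $p_0\in\mathcal P$. Let $Y$ be the smooth compactly supported functions of integral zero, with norm $\sup|q|/p_0$. Then $\mathsf S$ is regular on the slice $Q_0$ with center $p_0$, direction $Y$ and radius one.

Let $r_0,\dots,r_N\in\mathbb R^k$ have distinct last coordinates $t_0,\dots,t_N$. We claim that the $(N+1)D$ coordinates of $J_{r_0},\dots,J_{r_N}$ are linearly independent functionals on $Y$. A linear relation among them says that $\sum_if_i$ is constant in the sense of distributions, where
$$f_i=(a_i\cdot x)\,\ell'(y-r_i\cdot x)+(x^\top B_ix)\,\ell''(y-r_i\cdot x),\qquad(a_i,B_i)\in\mathbb R^k\times\mathrm{Sym}_k .$$
We isolate one term by the usual device for ridge functions (Diaconis and Shahshahani, 1984). The operator $T_j=\partial_{x_k}+t_j\partial_y$ satisfies $T_j^3f_j=0$. Hence, for each $i$,
$$\partial_y\prod_{j\ne i}T_j^3\,f_i=0.\tag{2}$$
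In the coordinates $(x,u)$ with $u=y-r_i\cdot x$, we have $\partial_y=\partial_u$ and $T_j=\partial_{x_k}+(t_j-t_i)\partial_u$.

Suppose $(a_i,B_i)\ne0$. Then $a_i\cdot x$ and $x^\top B_ix$ are polynomials in the free coordinates of $\mathcal X$, not both zero. Take a monomial of the largest degree occurring in either, and let $\alpha$ and $\beta$ be its two coefficients. Since $\partial_{x_k}$ lowers degrees, the coefficient of this monomial in (2) is
$$\prod_{j\ne i}(t_j-t_i)^3\,\big(\alpha\,\ell^{(3N+2)}+\beta\,\ell^{(3N+3)}\big).$$
It must vanish, so $\ell$ is a polynomial plus a multiple of a real exponential. Polynomial growth then makes $\ell$ a polynomial. This contradiction proves the claim.

The case $N=0$ and (1) show that $\Gamma_\ell(Q_0)$ has nonempty interior. Now let $Y'\subseteq Y$ have codimension at most $N$, and choose $r_0,\dots,r_N$ as above in any given open set. If $J_{r_i}(Y')\ne\mathbb R^D$ for every $i$, the claim yields $N+1$ independent functionals vanishing on $Y'$, which is impossible. Thus $\mathsf S$ is $N$-rich for every $N$, and Theorem 6 completes the proof. ■

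### Proof of Theorem 8

Write $\mathsf S^\pi=\mathsf S+\pi$. The report $\Gamma^\pi(p)$ is interior to the ball and is smooth in $(\pi,p)$. We first show, by a transversality argument, that almost every $\pi$ has the following property.

> $(*)$ On every slice $Q\subseteq\mathcal P$, the largest rank of the derivative of $\Gamma^\pi|_Q$ is either $0$ or $\min(k,\dim Q)$.

Fix $1\le\rho\le k-1$ and a list $e$ of $k-\rho-1$ standard basis vectors of $\mathbb R^k$. Let $\mathcal U$ be the open set of tuples $(\pi,p,q_0,\dots,q_\rho)$ such that:

- $\mathsf S^\pi$ is admissible and $p\in\mathcal P$;
- the $q_i$ are linearly independent vectors of mass zero;
- the vectors $g_i=\nabla\mathsf S^\pi(\Gamma^\pi(p),q_i)$ for $1\le i\le\rho$, together with $e$, are linearly independent.

For such a tuple, put $r(t)=\Gamma^\pi(p+tq_1)$ and
$$\Phi(t)=\det\big[\nabla\mathsf S^\pi(r(t),q_0),\dots,\nabla\mathsf S^\pi(r(t),q_\rho),\,e\big]=\xi(t)\cdot\nabla\mathsf S^\pi(r(t),q_0),$$
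where $\xi(t)$ is the vector of cofactors of the first column.

Suppose $(*)$ fails on $Q$, with largest rank $\rho$ attained at $p$. By (1), we can choose $e$, and $q_0,\dots,q_\rho$ in the direction of $Q$, so that the tuple lies in $\mathcal U$. Maximality of $\rho$ then gives $\Phi\equiv0$ near zero.

Let $M=n(k+1)$. We claim that the map $\mathcal U\to\mathbb R^M$ given by $(\Phi(0),\dots,\Phi^{(M-1)}(0))$ is a submersion. We have $\xi(0)\ne0$ and $\xi(0)\cdot g_1=0$, while $r'(0)\cdot g_1=g_1^\top H^{-1}g_1>0$. So $\xi(0)$ and $r'(0)$ are independent. Choose affine functions $\alpha,\beta$ vanishing at $r(0)$ with
$$\nabla\alpha\cdot\xi(0)=1,\qquad\nabla\alpha\cdot r'(0)=0,\qquad\nabla\beta\cdot r'(0)=1 .$$
The vectors $p,q_0,\dots,q_\rho$ are independent, so some $b:\Omega\to\mathbb R$ has integral one against $q_0$ and zero against the others.

For $0\le i<M$, perturb $\pi$ in the direction $\alpha(r)\beta(r)^i\,b(\omega)\in\Pi$. This leaves $r(t)$ and $\xi(t)$ unchanged. It changes $\Phi$ at the rate
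$$\xi(t)\cdot\nabla(\alpha\beta^i)(r(t))=t^i+O(t^{i+1}).$$
These $M$ directions give a triangular matrix with nonzero diagonal, proving the claim.

The zero set of this map is therefore a submanifold of codimension $M$. The variables other than $\pi$ have dimension $(n-1)(\rho+2)<M$, so its projection to $\Pi$ is null. There are finitely many choices of $\rho$ and $e$, and $(*)$ follows for almost every $\pi$.

Also, $\Gamma^\pi$ is nonconstant for almost every $\pi$. Indeed, constancy forces the scores of two given outcomes to share a critical point, which determines the linear coefficients of one of them from the remaining coefficients.

Fix such a $\pi$, and a protocol of width less than $k$ and cost at most $n-2$. We maintain a slice $Q$, consistent with the answers, on which $\Gamma^\pi$ is nonconstant. Its dimension $d$ will be at least $n-1$ minus the total dimension queried. Initially we take a full-dimensional slice about a point where $d\Gamma^\pi\ne0$.

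The next query has dimension $w<\min(k,d)$. By $(*)$, there is a $p\in Q$ at which the derivative of $\Gamma^\pi|_Q$ has rank $\min(k,d)$. Answer as $p$ does and apply Lemma 3 about $p$. On the new slice, the rank at $p$ is at least $\min(k,d)-w>0$. Thus $\Gamma^\pi$ is nonconstant on some cell. ■

### Proof of Theorem 9

For almost every configuration the outcomes affinely span $\mathbb R^k$, so the geometric median is unique on $\mathcal P$. Choose $r_0=\sum_j\lambda_jy_j\notin\Omega$, with all $\lambda_j>0$ and $\sum_j\lambda_j=1$. Then $r_0=\Gamma(p_0)$ for $p_0(y_j)\propto\lambda_j|y_j-r_0|$. Writing $u=(y-r)/|y-r|$, we have
$$J_r(\delta_y)=\Big(u,\ -\frac{I-uu^\top}{|y-r|}\Big).\tag{3}$$
At $r_0$, the vectors $u$ for the $n$ outcomes span $\mathbb R^k$. Hence $\mathsf S$ is regular on a small full-dimensional slice $Q_0$ about $p_0$, with $R=\mathbb R^k\setminus\Omega$. By (1), $\Gamma(Q_0)$ has nonempty interior.

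The $D$ coordinates of $J_0(\delta_y)$ are linearly independent as functions of $y\ne0$. The two parts of (3) have different degrees of homogeneity, so we may treat them separately. The coordinates of $u$ are independent. If $\operatorname{tr}B-u^\top Bu=0$ for every unit vector $u$, then $B=(\operatorname{tr}B)I$, which forces $B=0$ because $k\ge2$.

Let $A(r)$ be the $D\times n$ matrix with columns $J_r(\delta_{y_j})$. For a set $\mathcal I$ of $D$ columns, $\det A_{\mathcal I}(0)$ is thus a nonzero analytic function on the connected set $(\mathbb R^k\setminus\{0\})^D$. For almost every configuration, all these determinants are nonzero. By (3), column $j$ of $A(r)$ is $|r-y_j|$ times a vector of rational functions of $r$. So
$$\det A_{\mathcal I}(r)=f_{\mathcal I}(r)\prod_{j\in\mathcal I}|r-y_j|,$$
where each $f_{\mathcal I}$ is a nonzero rational function.

We use the following fact from Kummer theory (Lang, 2002, Ch. VI, §8). If no nonempty subproduct of $a_1,\dots,a_n$ is a square in a field of characteristic zero, then the $2^n$ subproducts of their square roots are linearly independent over that field. For $k\ge2$ the polynomials $|r-y_j|^2$ are irreducible over $\mathbb R$ and pairwise nonproportional. Hence, on any ball in $R$, the products $\prod_{j\in\mathcal I}|r-y_j|$ are linearly independent over the rational functions.

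Let $Y'$ be a space of mass-zero vectors of dimension at least $D$. Let $B$ be an $n\times D$ matrix with independent columns in $Y'$. The Cauchy–Binet formula gives
$$\det(A(r)B)=\sum_{\mathcal I}\det(B_{\mathcal I})\,f_{\mathcal I}(r)\prod_{j\in\mathcal I}|r-y_j| .$$
Some $\det B_{\mathcal I}$ is nonzero, so this function does not vanish identically on any ball. Therefore $\mathsf S$ is $(n-1-D)$-rich, and Theorem 6 applies. ■

### Proof of Theorem 10

Put $V(r,y)=(y-r)/|y-r|$. The risk $\mathbb E_p|r-y|$ has gradient $-V(r,p)$ and Hessian $\mathbb E_p[K(r-y)]$, where $K(z)=(I-zz^\top/|z|^2)/|z|$. We have
$$\|K(z)-K(z')\|\le C|z-z'|^{1/2}\big(|z|^{-3/2}+|z'|^{-3/2}\big).$$
Since $k\ge2$ and the densities lie in $[1/2,3/2]$, the Hessian is $1/2$-Hölder uniformly in $p$. For $|r|\le2$ it lies between $\lambda I$ and $LI$, with constants $0<\lambda\le L$ depending only on $k$. In particular,
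$$\lambda|r-\Gamma(p)|\le|V(r,p)|\le L|r-\Gamma(p)|\qquad(|r|\le2).\tag{4}$$

*Upper bound.* Gradient descent from zero with step $1/L$ stays in $\{|r|\le2\}$ and contracts the error by the factor $1-\lambda/L$. After a constant number of steps, switch to Newton's method, whose errors satisfy $e_{t+1}\le Ce_t^{3/2}$. Each step uses at most $D$ expectations, so the cost is $O(\log\log(1/\varepsilon))$.

*Lower bound.* Identify signed measures with their densities relative to the uniform distribution. Let $Y$ be the bounded densities of mass zero, with the supremum norm. Let $Q_0$ be the slice with direction $Y$ and radius $\delta_0=\min(1/2,\lambda/2)$ about the uniform distribution. By (4), $|\Gamma|\le1/2$ on $Q_0$.

After $j$ queries, we maintain a slice in $Q_0$ that is consistent with the answers. It has center $p_j$, radius $\delta_j=2^{-j(k+2)}\delta_0$, and direction $Y_j$ of codimension at most $jk$. We also maintain $q_j\in Y_j$ with
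$$\|q_j\|\le\delta_j/2,\qquad|\Gamma(p_j+q_j)-\Gamma(p_j)|\ge\varepsilon_j .$$
For $j=0$, take $q_0$ to be a small multiple of the first coordinate function. Then $\varepsilon_0>0$ by (4).

For the inductive step, set
$$N=jk+1,\qquad s=\frac{\varepsilon_j}{N},\qquad\eta=\frac{s}{4kN},\qquad\sigma=\frac{\eta^k}{2k}.$$
On the path $\Gamma(p_j+tq_j)$, $0\le t\le1$, choose points $r_0,\dots,r_N$ with $|r_i-\Gamma(p_j)|=is$. They are at least $s$ apart, and the balls of radius $\eta$ about them are disjoint subsets of $\Omega$.

We claim that for some $i$, the symmetric convex set $W_i=\{V(r_i,q):q\in Y_j,\ \|q\|\le1\}$ contains the open ball of radius $\sigma$ about zero. Otherwise, for each $i$ there is a unit vector $\xi_i$ with $|\xi_i\cdot v|<\sigma$ for all $v\in W_i$. Define $\varphi_i\in Y$ by
$$\varphi_i(y)=\operatorname{sign}\big(\xi_i\cdot(y-r_i)\big)\,\mathbb 1_{|y-r_i|\le\eta}.$$
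A uniformly random unit vector $u$ has $\mathbb E|u_1|\ge\mathbb Eu_1^2=1/k$, so $\xi_i\cdot V(r_i,\varphi_i)\ge\eta^k/k$. For $l\ne i$, we have $|V(r_l,y)-V(r_l,r_i)|\le2\eta/s$ on the support of $\varphi_i$. As $\varphi_i$ has mass zero, this gives $|V(r_l,\varphi_i)|\le2\eta^{k+1}/s$.

By the codimension bound, some $q=\sum_ia_i\varphi_i$ with $\max_i|a_i|=1$ lies in $Y_j$. It has norm one. If $|a_l|=1$, then
$$|\xi_l\cdot V(r_l,q)|\ge\frac{\eta^k}{k}-\frac{2N\eta^{k+1}}{s}=\sigma .$$
This contradiction proves the claim.

Fix such an $i$, and let $p_{j+1}$ be a distribution on the segment with median $r_i$. Answer the next query as $p_{j+1}$ does. Lemma 3, applied about $p_{j+1}$ with radius $\delta_j/2$, gives a consistent slice of radius $\delta_{j+1}$. Its direction $Y_{j+1}$ has codimension at most $k-1$ in $Y_j$.

Choose $k$ elements of the unit ball of $Y_j$ that $V(r_i,\cdot)$ maps to $\sigma/2$ times the standard basis vectors. Some combination $q$ of them, with coefficients of $\ell_1$-norm one, lies in $Y_{j+1}$. It satisfies $\|q\|\le1$ and $|V(r_i,q)|\ge\sigma/(2k)$. By (4), we may take
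$$q_{j+1}=\frac{\delta_{j+1}}2\,q,\qquad\varepsilon_{j+1}=\frac{\delta_{j+1}\,\sigma}{4kL}.$$

Thus $\log(1/\varepsilon_{j+1})\le k\log(1/\varepsilon_j)+C(j+1)$, which gives $\log(1/\varepsilon_j)\le C'k^j$. A protocol of cost $m$ asks at most $m$ queries, so the image of one of its cells has diameter at least $\exp(-C'k^m)$. ■

### Proof of Theorem 12

We need only show that the first statement implies the second. We will shrink the open set $U$ finitely many times, and we use two observations.

First, differentiating the equations in Definition 11 shows that $dz_1,\dots,dz_j$ and $v_1,\dots,v_j$ span the same space of functionals on mass-zero directions. The same holds for $d\Gamma$ and $V$. A function that has mean zero under $p$ and annihilates all mass-zero directions is zero in $L^1$. So linear relations among the differentials correspond to linear relations among these functions in $L^1$.

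Second, any chain can be *pruned* to a submersion. Consider its stages in order. If $dz_j$ is somewhere independent of the earlier differentials, shrink $U$ so that this holds everywhere. Otherwise $z_j$ is locally a smooth function of the earlier stages; substitute this function into the later stages and delete $z_j$. Linear stages remain linear, and internal stages remain internal.

Suppose we have built a chain $h$, initially empty, whose stages are linear apart from at most $e$ internal ones. Suppose also that $h$ is a submersion and that $(h,\Gamma)$ has constant rank $\dim h+\rho$, with $e+\rho\le k$. If $\rho=0$, then $\Gamma$ is locally a function of $h$ and we are done. Otherwise we will reduce $\rho$ by adding linear stages and one internal stage.

*Step 1: find the first informative stage.* Choose $\rho$ coordinates $r$ of $\Gamma$ so that, locally, $(h,r)$ is a submersion and $\Gamma=\tilde\Gamma(h,r)$. Append the given chain to $h$ and prune. Let $s$ be the longest initial segment of the appended stages for which $(h,s,r)$ is somewhere a submersion, and shrink to such a place. The full chain determines $r$, so there is a next stage $z$, with function $v(h,s,z)$.

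By maximality of $s$, locally $z=a(h,s,r)$ with $a$ smooth. We have $\partial_ra\ne0$ because $(h,s,z)$ is a submersion. Let $F(h,s)\subseteq L^1$ be the span of the functions $v_j$ belonging to the stages in $(h,s)$. By the first observation, we can locally write
$$v\big(h,s,a(h,s,r)\big)=u(h,s,r)+f(h,s,r),\tag{5}$$
where $f\in F(h,s)$ and $u=\lambda(h,s,r)\cdot V(\tilde\Gamma(h,r))$. The coefficients $\lambda$ are smooth if we use $\rho$ components of $V$ that are independent modulo $F$.

Shrink so that $(h,s,r)$ ranges over a box on which there are smooth vector fields $T_1,\dots,T_{\rho-1}$, acting in the variable $r$ and spanning $\ker\partial_ra$. Applying them to (5) gives
$$T_\alpha u(h,s,r)\in F(h,s).\tag{6}$$

*Step 2: replace $s$ by expectations.* Each $T_\alpha u(h,s,r)$ also lies in the span of $V$ and its first derivatives at $\tilde\Gamma(h,r)$. This space has dimension at most $k+k^2$ and does not depend on $s$. We may therefore choose $(h_0,r_0)$ and pairs $(\alpha_1,s_1),\dots,(\alpha_M,s_M)$ for which the functions $T_{\alpha_i}u(h_0,s_i,r_0)$ are independent, with $M\ge0$ as large as possible.

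These functions remain independent for $(h,r)$ near $(h_0,r_0)$. By maximality, they then span every $T_\alpha u(h,s,r)$. After shrinking the box in $h$ and $r$, (6) yields
$$T_\alpha u(h,s,r)\in E(h):=F(h,s_1)+\dots+F(h,s_M).\tag{7}$$
The space $E(h)$ has a finite spanning set that depends smoothly on $h$ alone. Append to $h$ the linear stages reporting the expectations of this set, and prune. Call the resulting chain $h'$. It determines $h$ and the expectation of every element of $E(h)$.

*Step 3: construct the internal stage.* Fix $p_*\in U$, and let $\hat p$ be a smooth local right inverse of $h'$ passing through $p_*$. Put $\hat s(h')=s(\hat p(h'))$, and define
$$z'=a\big(h,\hat s(h'),r\big).$$
This is a function of $h'$ and $\Gamma$.

Let $p$ be near $p_*$, and evaluate $h$, $h'$ and $\hat s$ at $p$. For every $\tilde r$ in the box,
$$\mathbb E_p\big[T_\alpha u(h,\hat s,\tilde r)\big]=\mathbb E_{\hat p(h')}\big[T_\alpha u(h,\hat s,\tilde r)\big]=0 .$$
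The first equality holds by (7), since $p$ and $\hat p(h')$ have the same value of $h'$. The second holds by (6), since every element of $F(h,\hat s)$ has mean zero under $\hat p(h')$. Hence $\tilde r\mapsto\mathbb E_p[u(h,\hat s,\tilde r)]$ is locally constant along the level sets of $a(h,\hat s,\cdot)$.

Let $\hat r(h',\cdot)$ be a local right inverse of $a(h,\hat s,\cdot)$, smooth in all its arguments and passing through $r(p_*)$. Define $v'(h',z')=u(h,\hat s,\hat r(h',z'))$. For $p$ near $p_*$,
$$v'\big(h'(p),z'(p),p\big)=\mathbb E_p\big[u(h,\hat s,r(p))\big]=\lambda\cdot V(\Gamma(p),p)=0 .$$
At $p_*$ we have $\hat s=s(p_*)$, so (5) gives $v'(h',t,p_*)=v(h,s,t,p_*)$ for all $t$ near $z(p_*)=z'(p_*)$. The derivative in $t$ is therefore negative at $p_*$, and hence nearby. So $(h',z')$ is a chain whose last stage is internal.

Finally, $dz'\equiv\partial_ra\cdot dr$ modulo $dh'$, and $\partial_ra\ne0$. Thus $d\Gamma$ has rank at most $\rho-1$ modulo $dh'$ and $dz'$. Prune, shrink to a set of constant rank, and repeat. The process ends after at most $k$ rounds. ■
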